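\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumitem,a4wide,hyperref}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\vol}{\mathfrak{m}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Beta}{Beta}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Log-concavity in deep linear networks]{Geodesic log-concavity of the output covariance in deep linear neural networks}
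\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The outputs of a linear neural network with Gaussian weights are a mixture of Gaussians directed by a random covariance matrix, both at finite size and in the proportional infinite-width infinite-depth limit. We ask whether the posterior of this matrix can have several modes. We prove that its prior density is geodesically log-concave for every depth, every number of outputs and all widths at least as large as the number of outputs. In the proportional limit with depth-to-width ratio $a$, the density is strongly log-concave with the optimal constant $1/(2a)$ in every dimension. It follows that the posterior has at most one mode above the noise level. For noiseless data we also obtain a log-concave evidence and a posterior variance inequality which holds uniformly over architectures. The proof represents the whole network by a spherical function of large rank, and shows that this function is log-concave.
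\end{abstract}

\maketitle

\section{Introduction}

A fully-connected linear network applies a product of weight matrices to its input. The function it computes is linear, but independent Gaussian weights induce on this function a prior which is far from Gaussian. This makes it the simplest model in which one can study how depth and width affect Bayesian learning, see e.g.\ \cite{LiSompolinsky,HaninZlokapa}.

For a network with $D$ outputs, the whole effect of the hidden layers is carried by one random $D\times D$ positive definite matrix, given which the outputs are Gaussian \cite{BGIPR}. If the width diverges at fixed depth, this matrix becomes deterministic. Bassetti, Ladelli and Rotondo \cite{BLR} proved that it stays random when depth and width diverge with ratio $a>0$. They described its Cholesky factor by iterated Brownian integrals and computed its posterior, which depends on the labels. Thus the network learns a covariance between its outputs. The same limit law arises from the covariance diffusion studied in \cite{LNR,LDNR}.

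These results leave open whether the learned covariance is well defined. The prior is given through a product of random matrices, and nothing in this description prevents the posterior from having many separated modes. The question matters whenever the posterior is replaced by a saddle point, as in \cite{LiSompolinsky}, or is explored by a local algorithm. Ordinary log-concavity is of no help, since the tails of the prior are too heavy as soon as there are two hidden layers. The appropriate notion is convexity along the geodesics of the cone of positive definite matrices, which is familiar in covariance estimation \cite{Wiesel,SraHosseini}. One Wishart layer is geodesically log-concave, and we ask whether this survives depth.

In Euclidean space the answer would follow from Pr\'ekopa's theorem \cite{Prekopa}. The cone, however, has Ricci curvature $-D/4$ in the directions of constant determinant. The Riemannian Pr\'ekopa--Leindler inequality then carries a loss \cite{CMS}, and on curved spaces even the Dirichlet heat flow fails to preserve log-concavity \cite{ITT}. The closest positive result that we know is due to Ishige, Salani and Takatsu \cite{IST}. They proved that the heat kernel of hyperbolic space is strictly log-concave, which corresponds to the proportional limit with $D=2$. In random matrix theory, Baslingker and Krishnapur \cite{BK} established log-concavity for Coulomb gases and related ensembles, starting from their explicit joint laws. Products of complex Gaussian matrices have determinantal densities, but the group integrals behind these formulas are not available over the reals \cite{FKK}.

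In this paper we prove geodesic log-concavity for all finite networks with widths at least $D$ (Proposition \ref{prop:finite}), and strong log-concavity with the optimal constant in the proportional limit (Proposition \ref{prop:limit}). In particular, the logarithms of the singular values of a product of real Gaussian matrices have a log-concave joint law (Corollary \ref{cor:spectrum}). We deduce uniqueness of the posterior mode (Proposition \ref{prop:post}), as well as log-concavity of the evidence, a variance inequality and a shrinkage property (Proposition \ref{prop:evidence}).

The proof does not proceed layer by layer. We first show that the heat flow preserves log-concavity of orthogonally invariant functions. This follows the idea of Brascamp and Lieb \cite{BL} of combining Trotter's formula with Pr\'ekopa's theorem, and the additional ingredient is a majorization inequality for the repulsion between eigenvalues. Letting time diverge gives log-concavity of a family of spherical functions (Proposition \ref{prop:spherical}). Finally, we obtain the prior of a finite network as a limit of restrictions of such functions, with diverging rank. The link between matrix beta laws, their products and spherical functions of a different rank is known from the theory of Macdonald and Heckman--Opdam processes \cite{BorodinGorin,AhnStrahov}. We derive directly the form of it that we need.

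\section{Setting of the problem}

\subsection{The mixing measure}
Consider a linear network with input dimension $N_0$, hidden widths $N_1,\dots,N_L\ge D$ and $D$ outputs. On the inputs $\bX=[\mathbf x_1,\dots,\mathbf x_P]$ it returns
\[
f_L(\bX)=\frac{W^{(L)}}{\sqrt{N_L}}\cdots\frac{W^{(0)}}{\sqrt{N_0}}\,\bX ,
\]
where the entries of the $W^{(\ell)}$ are independent standard normal variables. Other weight variances only change an overall scale.

Let $\CS_D^+$ be the cone of real positive definite $D\times D$ matrices. Let $Q^1,\dots,Q^L$ be independent Wishart matrices, $Q^\ell$ having $N_\ell$ degrees of freedom and scale matrix $I_D/N_\ell$, and let $V^\ell$ be the lower triangular Cholesky factor of $Q^\ell$. Set
\[
\bar V^L=V^L\cdots V^1,\qquad \bar Q^L=\bar V^L(\bar V^L)^\top .
\]
By \cite{BGIPR}, $f_L(\bX)$ has the law of $N_0^{-1/2}\bar V^L\bZ\bX$, with $\bZ$ an independent standard Gaussian $D\times N_0$ matrix. The matrix $\bar Q^L$ has the law of $MM^\top$, where
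\begin{equation}\label{eq:M}
M=(N_1\cdots N_L)^{-1/2}\,W^{(L)}\cdots W^{(1)}.
\end{equation}
We write $\CQ_L$ for this law and call it the mixing measure.

Denote by $Q_{[k]}$ the upper left $k\times k$ block of $Q$. The \emph{pivots}
\[
d_k(Q)=\det Q_{[k]}/\det Q_{[k-1]},\qquad \det Q_{[0]}:=1,
\]
are the squared diagonal entries of the Cholesky factor. We use the following part of the main result of \cite{BLR}.

\begin{proposition}[\cite{BLR}]\label{prop:BLR}
Let $N_1=\dots=N_L=N\to\infty$ and $L/N\to a\in(0,\infty)$. Then $\bar Q^L$ converges in law to a random element $\bar Q^\infty$ of $\CS_D^+$. The variables $\log d_k(\bar Q^\infty)$, $k=1,\dots,D$, are independent, with laws $\mathcal N(-ka,2a)$.
\end{proposition}

We write $\CQ_\infty$ for the law of $\bar Q^\infty$. The symbol $\CQ$ stands for either $\CQ_L$ or $\CQ_\infty$.

\subsection{The posterior of the covariance}
Suppose that labels $\bY\in\RE^{D\times P}$ are observed with independent Gaussian errors of variance $1/\beta$. Let $\kappa_1\ge\dots\ge\kappa_r>0$, $r\geq1$, be the nonzero eigenvalues of $\bX^\top\bX/N_0$, with orthonormal eigenvectors $e_1,\dots,e_r$. Put
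\[
\eta_\mu=\frac{\bY e_\mu}{\sqrt{\kappa_\mu}},\qquad \epsilon_\mu=\frac1{\beta\kappa_\mu},\qquad S=\sum_{\mu=1}^r\eta_\mu\eta_\mu^\top .
\]
Given the covariance $Q$, the $\eta_\mu$ are independent with laws $\mathcal N(0,Q+\epsilon_\mu I_D)$, and the rest of $\bY$ is pure noise. Hence the posterior mixing measure of \cite{BLR} is proportional to $e^{-\Psi(Q)/2}\CQ(dQ)$, where
\begin{equation}\label{eq:Psi}
\Psi(Q)=\sum_{\mu=1}^r\Big(\eta_\mu^\top(Q+\epsilon_\mu I_D)^{-1}\eta_\mu+\log\det(Q+\epsilon_\mu I_D)\Big).
\end{equation}
We call $\epsilon=\epsilon_r=\max_\mu\epsilon_\mu$ the \emph{noise level}. We also allow the noiseless case $\beta=\infty$, in which $\epsilon=0$ and $\Psi(Q)=\tr(Q^{-1}S)+r\log\det Q$. In that case we always assume that $S$ is positive definite, so that $r\ge D$.

\subsection{Geodesic convexity}
We equip $\CS_n^+$ with the Riemannian metric $\tr(Q^{-1}dQ\,Q^{-1}dQ)$. The geodesics through $Q$ are the curves
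\begin{equation}\label{eq:geodesic}
Q_t=Q^{1/2}e^{tH}Q^{1/2},\qquad H=H^\top,
\end{equation}
and the squared speed of such a curve is $\tr H^2$. The Riemannian volume $\vol$ is a multiple of $(\det Q)^{-(n+1)/2}dQ$. A function is \emph{geodesically convex} if it is convex along every geodesic. Densities on $\CS_n^+$ are taken with respect to $\vol$. Since $\log\det$ is affine along geodesics, Lebesgue measure would give the same notion of geodesic log-concavity.

We write $e^{-u_L}$ and $e^{-u_\infty}$ for the densities of $\CQ_L$ and $\CQ_\infty$, and $u$ for either potential. The posterior density is proportional to $e^{-\CU}$, where
\[
\CU=u+\tfrac12\Psi .
\]

\medskip
{\bf Notation.} {\it A function or a law on $\CS_n^+$ is called invariant if it is unchanged by $Q\mapsto OQO^\top$ for all $O\in O(n)$. For $x\in\RE^n$ we write $e^x=\diag(e^{x_1},\dots,e^{x_n})$, and we identify an invariant function $f$ with the symmetric function $f(x):=f(e^x)$. By \ref{P:convex} in Appendix \ref{app:facts}, a continuous invariant function is geodesically convex if and only if it is convex in $x$. For such functions we simply say convex, or log-concave.}

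\section{Main results}

It is useful to look first at $D=1$. Here $\log\bar Q^L=\sum_\ell\log Q^\ell$ is a sum of independent variables with log-concave densities proportional to $\exp(N_\ell(x-e^x)/2)$. So $u_L$ is convex by Pr\'ekopa's theorem. In the proportional limit, $u_\infty(x)=(x+a)^2/(4a)$ up to a constant. For $D>1$ the logarithms of the pivots are still sums of independent variables, but the density of $\bar Q^L$ is a function of the eigenvalues, which have no such structure. Both conclusions nevertheless remain true.

\subsection{Log-concavity of the prior}

\begin{proposition}[finite networks]\label{prop:finite}
For all $D,L\ge1$ and all $N_1,\dots,N_L\ge D$, the potential $u_L$ is strictly geodesically convex on $\CS_D^+$.
\end{proposition}

\begin{proposition}[the proportional limit]\label{prop:limit}
For all $D\ge1$ and $a>0$,
\begin{equation}\label{eq:uinfty}
u_\infty(Q)=\frac1{4a}\dist\big(Q,e^{-a(D+1)/2}I_D\big)^2+v_a(Q),
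\end{equation}
where $v_a$ is smooth, invariant and geodesically convex, and $v_a(cQ)=v_a(Q)$ for $c>0$. In particular, along every geodesic \eqref{eq:geodesic},
\[
\frac{d^2}{dt^2}u_\infty(Q_t)\ge\frac{\tr H^2}{2a},
\]
with equality when $H$ is a multiple of the identity.
\end{proposition}

\begin{corollary}\label{cor:spectrum}
The ordered logarithms $x_1\ge\dots\ge x_D$ of the squared singular values of the product \eqref{eq:M} have a log-concave joint density on $\RE^D$. Hence each $x_k$ and each difference $x_j-x_k$, $j<k$, has a log-concave density. The same holds for the log-eigenvalues of $\bar Q^\infty$.
\end{corollary}

Proposition \ref{prop:finite} rests on a property of the spherical functions of $\CS_n^+$. For $s\in\RE^n$ define
\[
\pi_s(Q)=\prod_{k=1}^nd_k(Q)^{s_k},\qquad \Phi_s(Q)=\int_{O(n)}\pi_s(OQO^\top)\,dO,
\]
where $dO$ is the Haar probability measure. These functions are log-convex in the parameter $s$, a fact related to the majorization inequalities of \cite{McSwiggenNovak}. We need concavity in the variable $Q$.

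\begin{proposition}\label{prop:spherical}
If $0\le s_{k+1}-s_k\le\frac12$ for $k=1,\dots,n-1$, then $\Phi_s$ is geodesically log-concave on $\CS_n^+$.
\end{proposition}

\subsection{Modes of the posterior}

\begin{proposition}\label{prop:post}
Let the prior be $\CQ_L$ or $\CQ_\infty$. The potential $\CU$ is strictly geodesically convex on the geodesically convex set $\{Q\in\CS_D^+:Q\ge\epsilon I_D\}$, and so it has at most one critical point there. Moreover, $\CU$ has exactly one critical point in the whole of $\CS_D^+$, namely its global minimum, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\beta=\infty$;
\item the prior is $\CQ_\infty$ and $0<\epsilon\le\exp\{-a(r+\frac{D+1}2)\}$, the labels being arbitrary.
\end{enumerate}
\end{proposition}

\begin{remark}
Some restriction on the noise is necessary, even for $D=r=1$. Take the prior $\CQ_\infty$, $\epsilon=e^T$ and $\eta_1^2=T^3e^T$. Up to a constant,
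\[
2\,\CU(x)=\frac{(x+a)^2}{2a}-\frac{T^3e^x}{e^x+e^T}+\log(1+e^{x-T}).
\]
As $T\to\infty$ the right-hand side converges locally uniformly to $(x+a)^2/(2a)$, while its value at $x=T$ tends to $-\infty$. So for large $T$ there are at least two modes. One attributes the label to noise and the other attributes it to signal.
\end{remark}

\subsection{Evidence and posterior fluctuations for noiseless data}
Let $\beta=\infty$. The marginal density of $(\eta_1,\dots,\eta_r)$, or evidence, is $(2\pi)^{-Dr/2}\CZ(S)$, where
\[
\CZ(S)=\int_{\CS_D^+}(\det Q)^{-r/2}e^{-\frac12\tr(Q^{-1}S)}\,\CQ(dQ).
\]

\begin{proposition}\label{prop:evidence}
Let $\beta=\infty$ and let the prior be $\CQ_L$ or $\CQ_\infty$.
\begin{enumerate}[label=(\roman*)]
\item The function $\CZ$ is strictly geodesically log-concave.
\item With $R=S^{1/2}Q^{-1}S^{1/2}$, every symmetric matrix $H$ satisfies
\begin{equation}\label{eq:variance}
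\Var\big(\tr(HR)\,\big|\,\bY\big)\le2\,\E\big[\tr(H^2R)\,\big|\,\bY\big].
\end{equation}
\item Let $\hat Q$ be either the posterior mode or $\E[Q^{-1}|\bY]^{-1}$. In an orthonormal basis in which $S=\diag(\sigma_1,\dots,\sigma_D)$, one has $\hat Q=\diag(q_1,\dots,q_D)$ and
\[
1\le\frac{q_i}{q_j}\le\frac{\sigma_i}{\sigma_j}\qquad\text{whenever }\sigma_i\ge\sigma_j .
\]
\end{enumerate}
\end{proposition}

We briefly discuss these statements. Multiplying the prior covariance by $e^t$ turns the evidence into a constant times $e^{-Drt/2}\CZ(e^{-t}S)$. By (i), tuning this scale by maximum evidence has no spurious local optimum. By (iii), the network learns the principal directions of $S$, keeps their order, and never amplifies the ratio of two variances.

Inequality \eqref{eq:variance} has the form of the variance inequality behind the (B)-theorem for Gaussian measures \cite{CFM}. For a unit vector $v$ it gives $\Var(v^\top Rv|\bY)\le2\E[v^\top Rv|\bY]$. So $v^\top Rv$ concentrates as soon as its mean is large, whatever the depth, the widths and the number of outputs. The constant $2$ cannot be lowered: for $D=1$ and $a\to\infty$, the posterior law of $R$ converges with its moments to $\chi^2_{r+1}$.

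\section{Proofs}

For $x\in\RE^n$ let $x^\downarrow$ be its decreasing rearrangement, and put $T_k(x)=x_1^\downarrow+\dots+x_k^\downarrow$. Each $T_k$ is convex. We write $x\prec y$ if $T_k(x)\le T_k(y)$ for all $k$, with equality for $k=n$. A symmetric convex function $v$ satisfies $v(x)\le v(y)$ when $x\prec y$. If it is differentiable, then
\begin{equation}\label{eq:order}
x_i\ge x_j\quad\Longrightarrow\quad\partial_iv(x)\ge\partial_jv(x).
\end{equation}

\subsection{The repulsion flow}
Let $\mathbb W=\{x\in\RE^n:x_1>\dots>x_n\}$, and set
\[
J(x)=\prod_{i<j}\sinh\frac{|x_i-x_j|}2,\qquad c(t)=\frac12\coth\frac t2 .
\]
On $\mathbb W$ consider the equation
\begin{equation}\label{eq:flow}
\dot x_i=\partial_i\log J(x)=\sum_{j\ne i}c(x_i-x_j).
\end{equation}
Along a solution, $\sum_ix_i$ is constant, $J$ is nondecreasing, and
\begin{equation}\label{eq:g}
\frac d{dt}|x|^2=g(x):=\sum_{i<j}(x_i-x_j)\coth\frac{x_i-x_j}2 .
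\end{equation}
The function $g$ extends to $\RE^n$ as a nonnegative symmetric function of at most linear growth. It is convex, because $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$.

On bounded time intervals, therefore, $|x|$ stays bounded and $J$ stays away from zero. So solutions remain in $\mathbb W$ for all $t\ge0$. Since $\log J$ is concave on $\mathbb W$, the flow $\theta_t$ of \eqref{eq:flow} is $1$-Lipschitz, and it extends continuously to the closure of $\mathbb W$. For a symmetric function $f$ define
\[
\Theta_tf(x)=f\big(\theta_t(x^\downarrow)\big).
\]

\begin{lemma}\label{lem:flow}
If $v:\RE^n\to\RE$ is symmetric and convex, then so is $\Theta_tv$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Let $x(t),y(t),z(t)$ be solutions of \eqref{eq:flow} in $\mathbb W$, and put $w=(x+y)/2$. We claim that
\begin{equation}\label{eq:claim}
z(0)\prec w(0)\quad\Longrightarrow\quad z(t)\prec w(t)\ \text{ for all }t\ge0 .
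\end{equation}
Set $\delta_k=T_k(w)-T_k(z)$, so that $\delta_0=\delta_n=0$ at all times. Since $c$ is odd,
\[
\frac d{dt}T_k(x)=F_k(x):=\sum_{i\le k<j}c(x_i-x_j).
\]
The function $c$ is convex on $(0,\infty)$, so $F_k$ is convex on $\mathbb W$. Using this twice and summing by parts, we get
\[
\dot\delta_k\ge F_k(w)-F_k(z)\ge\nabla F_k(z)\cdot(w-z)=\sum_{l=1}^{n-1}A_{kl}\,\delta_l,\qquad A_{kl}=(\partial_lF_k-\partial_{l+1}F_k)(z).
\]
Explicitly,
\[
A_{kl}=\begin{cases}\sum_{j>k}\big(c'(z_l-z_j)-c'(z_{l+1}-z_j)\big),&l<k,\\[3pt]
\sum_{i\le k}\big(c'(z_i-z_{l+1})-c'(z_i-z_l)\big),&l>k.\end{cases}
\]
Both expressions are nonnegative, because $c'$ is increasing on $(0,\infty)$. A linear system with continuous coefficients and nonnegative off-diagonal entries has an entrywise nonnegative propagator. Hence $\delta(0)\ge0$ implies $\delta(t)\ge0$, which is \eqref{eq:claim}.

Now take $x,y\in\RE^n$ such that each of $x$, $y$ and $z=(x+y)/2$ has distinct coordinates. Then $z^\downarrow\prec(x^\downarrow+y^\downarrow)/2$, and \eqref{eq:claim} gives
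\[
\Theta_tv(z)\le v\Big(\frac{\theta_t(x^\downarrow)+\theta_t(y^\downarrow)}2\Big)\le\frac{\Theta_tv(x)+\Theta_tv(y)}2 .
\]
Such pairs $(x,y)$ are dense and $\Theta_tv$ is continuous, so $\Theta_tv$ is convex.
\end{proof}

\subsection{The heat semigroup and proof of Proposition \ref{prop:limit}}
Let $\Delta$ be the Laplace--Beltrami operator of $\CS_n^+$ and let $\sP_t=e^{t\Delta}$. Let $\Gamma_t$ be the associated diffusion started at $I_n$, and let $h_t$ be its density. Then $h_t$ is invariant and
\[
\sP_tf(Q)=\E f(Q^{1/2}\Gamma_tQ^{1/2}).
\]
For $\gamma\ge0$, let $\CC_\gamma$ be the class of symmetric functions $f:\RE^n\to(0,\infty)$ such that $f(x)e^{\gamma|x|^2/2}$ is log-concave.

\begin{lemma}\label{lem:heat}
If $f\in\CC_\gamma$ and $\sP_tf$ is finite, then $\sP_tf\in\CC_{\gamma/(1+2\gamma t)}$.
\end{lemma}

\begin{proof}
Suppose first that $\gamma>0$, so that $f$ is continuous and vanishes at infinity. Write $f=\exp(-\gamma|x|^2/2-v)$ with $v$ symmetric and convex. By \eqref{eq:g},
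\[
-\log\Theta_tf(x)-\frac\gamma2|x|^2=\Theta_tv(x)+\frac\gamma2\int_0^t\Theta_\tau g(x)\,d\tau .
\]
The right-hand side is convex by Lemma \ref{lem:flow}. Thus $\Theta_t$ maps $\CC_\gamma$ into itself.

Let $\sG_t$ be convolution on $\RE^n$ with $\mathcal N(0,2tI_n)$. Completing the square and applying Pr\'ekopa's theorem, as in \cite{BL}, one sees that $\sG_t$ maps $\CC_\gamma$ into $\CC_{\gamma'}$, where $1/\gamma'=1/\gamma+2t$. Therefore
\[
(\sG_{t/k}\Theta_{t/k})^kf\in\CC_{\gamma/(1+2\gamma t)}\qquad\text{for every }k\ge1 .
\]
By Lemma \ref{lem:trotter} these functions converge uniformly to $\sP_tf$, which is positive. This proves the case $\gamma>0$. If $f\in\CC_0$, apply this case to $fe^{-\gamma|x|^2/2}$ and let $\gamma\downarrow0$, using monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Take $n=D$. The law $\CQ_\infty$ is invariant, being a limit of the laws $\CQ_L$, which are invariant by \ref{P:pivots}. By Proposition \ref{prop:BLR} and \ref{P:heat}, the pivots of $\bar Q^\infty$ and of $e^{-a(D+1)/2}\Gamma_a$ have the same joint law. By \ref{P:pivots} the two matrices have the same law, that is,
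\[
e^{-u_\infty(Q)}=h_a\big(e^{a(D+1)/2}Q\big).
\]

Let $f_\gamma$ be the probability density on $\CS_D^+$ proportional to $e^{-\gamma|x|^2/2}$. As $\gamma\to\infty$ it concentrates at $I_D$, so $\sP_af_\gamma\to h_a$ pointwise. Lemma \ref{lem:heat} gives $h_a\in\CC_{1/(2a)}$. In other words,
\[
v_a(x):=-\log h_a(x)-\frac{|x|^2}{4a}
\]
is convex. The space $\CS_D^+$ is the Riemannian product of $\{\det Q=1\}$ and a line with coordinate $D^{-1/2}\log\det Q$. Its heat kernel factorizes accordingly, and this shows that $v_a(cQ)=v_a(Q)$. Since $|x|=\dist(e^x,I_D)$, we obtain \eqref{eq:uinfty}.

On a complete simply connected manifold of nonpositive curvature, the second derivative of a squared distance along a geodesic is at least twice the squared speed. This gives the inequality. For $H$ a multiple of $I_D$, equality follows directly from \eqref{eq:uinfty}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spherical}}
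Put $c_k=s_{k+1}-s_k$. Since $\Phi_s(Q)$ is continuous in $s$, we may assume that $0\le c_k<1/2$ for all $k$. We compare
\[
\pi_s(Q)=(\det Q)^{s_n}\prod_{k<n}(\det Q_{[k]})^{-c_k}
\qquad\text{with}\qquad
f_s(x):=\exp\Big(s_nT_n(x)-\sum_{k<n}c_kT_k(x)\Big).
\]
As $c_k\ge0$, the function $f_s$ belongs to $\CC_0$. We shall show that
\begin{equation}\label{eq:longtime}
\lim_{t\to\infty}\frac{\sP_tf_s(Q)}{\sP_tf_s(I_n)}=\Phi_s(Q),
\end{equation}
so that the proposition follows from Lemma \ref{lem:heat}. The next bound is a classical consequence of the convergence of the Gindikin--Karpelevich integral \cite{Helgason}. We include a short proof.

\begin{lemma}\label{lem:twosided}
If $0\le c_k<1/2$ for all $k$, then $f_s\le\Phi_s\le C_sf_s$ for some $C_s<\infty$.
\end{lemma}

\begin{proof}
For decreasing $x$, the Cauchy--Binet formula gives
\[
(\det O_{[k]})^2e^{T_k(x)}\le\det(Oe^xO^\top)_{[k]}\le e^{T_k(x)}.
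\]
So it suffices to show that $C_s=\int\prod_{k<n}|\det O_{[k]}|^{-2c_k}dO$ is finite. We use induction on $n$, the case $n=1$ being trivial.

Let $o_1,\dots,o_n$ be the columns of a Haar matrix $O$, and let $\rho_k$ be the sum of the squares of the first $k$ coordinates of $o_1$. Choose an orthonormal basis $e'_1,\dots,e'_{n-1}$ of $o_1^\perp$, depending only on $o_1$, such that $e'_1,\dots,e'_{k-1}$ span $o_1^\perp\cap(\RE^k\times\{0\})$ for each $k$. The matrix $O'=(e'_i\cdot o_{j+1})_{i,j}$ is Haar distributed in $O(n-1)$ and independent of $o_1$, and
\[
(\det O_{[k]})^2=\rho_k\,(\det O'_{[k-1]})^2 .
\]
The ratios $\rho_k/\rho_{k+1}$ are independent with laws $\Beta(k/2,1/2)$. Hence
\[
\E\prod_{k<n}\rho_k^{-c_k}=\prod_{k<n}\E(\rho_k/\rho_{k+1})^{-(c_1+\dots+c_k)}<\infty,
\]
because $c_1+\dots+c_k<k/2$. The factor involving $O'$ is finite by the induction hypothesis.
\end{proof}

Let $y=y(t)$ be the decreasing vector of log-eigenvalues of $\Gamma_t$. By Lemma \ref{lem:twosided} and \ref{P:heat}, $\E f_s(y)\le\E\pi_s(\Gamma_t)<\infty$. Let $\PP_t^f$ and $\PP_t^\pi$ be the probability measures obtained by weighting the law of $\Gamma_t$ by $f_s$ and by $\pi_s$, respectively.

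\begin{lemma}\label{lem:gaps}
As $t\to\infty$, $\min_{k<n}(y_k-y_{k+1})\to\infty$ in $\PP_t^f$-probability.
\end{lemma}

\begin{proof}
Under $\PP_t^\pi$, the law of $y$ is its original law weighted by $\Phi_s$. By Lemma \ref{lem:twosided}, $\PP_t^f(E)\le C_s\PP_t^\pi(E)$ for every event $E$ determined by $y$. So we may work under $\PP_t^\pi$.

By \ref{P:heat}, under $\PP_t^\pi$ the variables $\log d_k(\Gamma_t)$ are independent Gaussians with variance $2t$ and means $t(2s_k-k+\frac{n+1}2)$. The $k$-th mean exceeds the next one by $t(1-2c_k)$. Hence $\log d_k-\log d_{k+1}\to\infty$ in probability.

It remains to compare pivots with eigenvalues. Put $\zeta_k=T_k(y)-\log\det(\Gamma_t)_{[k]}\ge0$, so that $\zeta_0=\zeta_n=0$ and
\[
y_k=\log d_k(\Gamma_t)+\zeta_k-\zeta_{k-1}.
\]
Fix $1\le k<n$ and $\delta>0$ with $c_k+\delta<1/2$. Let $s'$ be obtained by subtracting $\delta$ from $s_1,\dots,s_k$. Then $e^{\delta T_k}f_{s'}=f_s$, and Lemma \ref{lem:twosided} gives
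\[
\E_t^\pi\big[e^{\delta\zeta_k}\,\big|\,y\big]=\frac{e^{\delta T_k(y)}\Phi_{s'}(y)}{\Phi_s(y)}\le C_{s'} .
\]
So the $\zeta_k$ are tight, uniformly in $t$, and the lemma follows.
\end{proof}

We can now prove \eqref{eq:longtime}. Fix $Q$. Since $\Gamma_t$ is invariant,
\[
\frac{\sP_tf_s(Q)}{\sP_tf_s(I_n)}=\E_t^f\int_{O(n)}\frac{f_s(e^{y/2}OQO^\top e^{y/2})}{f_s(e^y)}\,dO .
\]
For $Q'=OQO^\top$, the product of the $k$ largest eigenvalues of $e^{y/2}Q'e^{y/2}$ is the operator norm of its $k$-th exterior power. The quantity
\[
e^{-T_k(y)}\big\|(\wedge^ke^{y/2})(\wedge^kQ')(\wedge^ke^{y/2})\big\|
\]
lies between $\lambda_{\min}(Q)^k$ and $\lambda_{\max}(Q)^k$. For $k=n$ it equals $\det Q$. For $k<n$ it tends to $\det Q'_{[k]}$ as $y_k-y_{k+1}\to\infty$, uniformly in $O$. Indeed, $e^{-T_k(y)/2}\wedge^ke^{y/2}$ tends to the orthogonal projection on the exterior product of the first $k$ coordinate vectors. The integrand above is therefore bounded, and it tends to $\pi_s(OQO^\top)$ when all the gaps of $y$ diverge. In particular $\sP_tf_s$ is finite, and Lemma \ref{lem:gaps} yields \eqref{eq:longtime}. \qed

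\subsection{Proof of Proposition \ref{prop:finite} and Corollary \ref{cor:spectrum}}
We first construct log-concave laws whose pivots are products of beta variables.

\begin{lemma}\label{lem:beta}
Let $m\ge D+1$ and $D\le\nu_1\le\dots\le\nu_m$, with $\nu_{j+1}-\nu_j\le1$ for all $j$. There is an invariant law on $\CS_D^+$ whose density is a log-concave function of $x$, possibly taking the value zero, and whose pivots are jointly distributed as $(\prod_{j=1}^m\xi_{kj})_{k\le D}$, where the $\xi_{kj}$ are independent and
\begin{equation}\label{eq:xi}
\xi_{kj}\sim\Beta\Big(\frac{\nu_j+1-k}2,\frac12\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be uniformly distributed among the $(D+m)\times D$ matrices with orthonormal columns, and let $U_i$ consist of its first $i$ rows. Set
\[
B=U_DU_D^\top,\qquad\tau_j=\frac{\det(U_{D+j-1}^\top U_{D+j-1})}{\det(U_{D+j}^\top U_{D+j})},\quad j=1,\dots,m .
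\]
The required law is that of $B$ under the probability measure obtained by weighting the law of $U$ by
\[
\omega=\prod_{j=1}^m\tau_j^{b_j},\qquad b_j=\frac{\nu_j+1-D-j}2 .
\]

\emph{The pivots.} We claim that, before weighting and for every $m\ge0$, there are independent variables $\xi_{kj}\sim\Beta(\frac{D+j-k}2,\frac12)$ such that
\begin{equation}\label{eq:array}
d_k(B)=\prod_{j=1}^m\xi_{kj},\qquad\tau_j=\prod_{k=1}^D\xi_{kj}.
\end{equation}
For $m=0$ this holds because $B=I_D$. For $m\ge1$, let $z^\top$ be the last row of $U$. The vector $z$ is distributed as the first $D$ coordinates of a uniform unit vector in $\RE^{D+m}$. By invariance under rotations of the other rows,
\[
U_{D+m-1}=U'(I_D-zz^\top)^{1/2},
\]
where $U'$ is uniform of size $(D+m-1)\times D$ and independent of $z$. Mark with a prime the quantities associated with $U'$. Then $\tau_j=\tau_j'$ for $j<m$, and $\tau_m=1-|z|^2$.

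Write $U_D'=V'O'$, with $V'$ lower triangular and $O'$ orthogonal, and put $\tilde z=O'z$. The vector $\tilde z$ has the law of $z$ and is independent of $U'$. Moreover $B=V'(I_D-\tilde z\tilde z^\top)V'^\top$. Hence $d_k(B)=d_k(B')\xi_{km}$, where
\[
\xi_{km}=\frac{1-\tilde z_1^2-\dots-\tilde z_k^2}{1-\tilde z_1^2-\dots-\tilde z_{k-1}^2}.
\]
These ratios are independent with laws $\Beta(\frac{D+m-k}2,\frac12)$, and their product is $\tau_m$. This proves \eqref{eq:array} by induction.

By \eqref{eq:array}, $\omega=\prod_{k,j}\xi_{kj}^{b_j}$. Since $\frac{D+j-k}2+b_j=\frac{\nu_j+1-k}2>0$, the weight is integrable. After weighting, the $\xi_{kj}$ are independent with the laws \eqref{eq:xi}.

\emph{The density.} Let $A$ be the $m\times D$ matrix of the last $m$ rows of $U$, taken in reverse order, and let $C=I_m-AA^\top$. Sylvester's determinant identity gives
\[
\det C_{[i]}=\det(U_{D+m-i}^\top U_{D+m-i}).
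\]
Thus $d_i(C)=\tau_{m+1-i}$, and $\omega=\pi_s(C)$ with $s_i=b_{m+1-i}$.

Since $I_D-A^\top A=U_D^\top U_D$, the matrix $C$ has the same eigenvalues as $B\oplus I_{m-D}$. Replacing $A$ by $OA$, with $O\in O(m)$, preserves the law of $U$, leaves $B$ unchanged and conjugates $C$ by $O$. Therefore $\E[\omega|B]=\Phi_s(B\oplus I_{m-D})$, where $\Phi_s$ is the spherical function of $\CS_m^+$. By \ref{P:beta}, the density of $B$ after weighting is proportional to
\begin{equation}\label{eq:density}
\Phi_s(x_1,\dots,x_D,0,\dots,0)\prod_{i=1}^De^{Dx_i/2}(1-e^{x_i})^{(m-D-1)/2}\,\mathbf 1_{\{x_i<0\}} .
\end{equation}
With $j=m-i$ we have
\[
s_{i+1}-s_i=b_j-b_{j+1}=\tfrac12\big(1-(\nu_{j+1}-\nu_j)\big)\in[0,\tfrac12].
\]
So the first factor in \eqref{eq:density} is log-concave by Proposition \ref{prop:spherical}. The other factors are log-concave because $m\ge D+1$.
\end{proof}

\begin{lemma}\label{lem:closure}
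Suppose that invariant laws on $\CS_D^+$, with densities $p_j$ that are log-concave in $x$, converge weakly to a law with a continuous positive density $p$. Then $p$ is log-concave.
\end{lemma}

\begin{proof}
By \ref{P:radial}, $\int_Ep_j(x)dx\to\int_Ep(x)dx$ for every closed ball $E\subset\RE^D$ on which $J>0$. Let $x$, $y$ and $z=(x+y)/2$ each have distinct coordinates, and let $E$ be a small ball centred at $0$. The Pr\'ekopa--Leindler inequality gives
\[
\Big(\int_{z+E}p_j\Big)^2\ge\int_{x+E}p_j\int_{y+E}p_j .
\]
Let $j\to\infty$ and then shrink $E$, to get $p(z)^2\ge p(x)p(y)$. By continuity this holds for all $x$ and $y$.
\end{proof}

For independent invariant random matrices $Q'$ and $Q''$, write $Q'\circ Q''=V'Q''V'^\top$, where $V'$ is the Cholesky factor of $Q'$. With this notation $\bar Q^L=Q^L\circ\dots\circ Q^1$.

\begin{lemma}\label{lem:strict}
Let $Q'$ be invariant, and let $Q''$ be an independent Wishart matrix with $N\ge D$ degrees of freedom and scale $I_D/N$. Then $Q'\circ Q''$ has the density
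\begin{equation}\label{eq:onemore}
p(Q)=C_{D,N}\,\E\Big[\det(Q'^{-1}Q)^{N/2}e^{-\frac N2\tr(Q'^{-1}Q)}\Big].
\end{equation}
This density is positive, real analytic and vanishes at infinity in $\CS_D^+$. If it is log-concave, then it is strictly geodesically log-concave.
\end{lemma}

\begin{proof}
Given $Q'$, the matrix $Q'\circ Q''$ is Wishart with scale $Q'/N$, which gives \eqref{eq:onemore}. The integrand is bounded by a constant, and it tends to zero as $Q$ leaves every compact subset of $\CS_D^+$. So $p$ vanishes at infinity. Up to the factor $(\det Q)^{N/2}$, it is a Laplace transform which converges on the open cone, so it is analytic. If $-\log p$ were affine on a geodesic segment, it would be affine on the whole geodesic. This is impossible, since it tends to $+\infty$ in both directions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Take an integer $K>D+\max_\ell N_\ell$. Let $\nu_1\le\dots\le\nu_m$ list, with multiplicity, the elements of the $L$ sets
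\[
\{N_\ell,N_\ell+1,\dots,K-1\},\qquad\ell=1,\dots,L .
\]
All these sets end at $K-1$, so consecutive terms of the list differ by $0$ or $1$. Let $B_K$ have the law given by Lemma \ref{lem:beta}.

A product of independent $\Beta(\alpha,\alpha')$ and $\Beta(\alpha+\alpha',\alpha'')$ variables has law $\Beta(\alpha,\alpha'+\alpha'')$. Grouping the factors by layer, we see that the pivots of $B_K$ are independent, and that the $k$-th one is a product of independent variables with laws
\[
\Beta\Big(\frac{N_\ell+1-k}2,\frac{K-N_\ell}2\Big),\qquad\ell=1,\dots,L .
\]
By \ref{P:pivots} and \ref{P:beta}, $B_K$ has the law of $B^L\circ\dots\circ B^1$, where the $B^\ell$ are independent matrix beta variables with parameters $(N_\ell,K-N_\ell)$. As $K\to\infty$, $(K/N_\ell)B^\ell$ converges in law to $Q^\ell$. By continuity of the Cholesky factor, $K^L(N_1\cdots N_L)^{-1}B_K$ converges in law to $\bar Q^L$.

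Rescaling a matrix translates $x$, and so preserves log-concavity. By Lemma \ref{lem:strict}, $\bar Q^L$ has a continuous positive density. Lemma \ref{lem:closure} shows that this density is log-concave, and Lemma \ref{lem:strict} gives strictness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectrum}]
By \ref{P:radial}, the joint density is proportional to $e^{-u}J\mathbf 1_{\mathbb W}$, and $\log J$ is concave on the convex set $\mathbb W$. Linear images of log-concave laws are log-concave.
\end{proof}

\subsection{Proof of Propositions \ref{prop:post} and \ref{prop:evidence}}

\begin{proof}[Proof of Proposition \ref{prop:post}]
For $\epsilon>0$, the set $\{Q\ge\epsilon I_D\}$ is a sublevel set of the symmetric convex function $-\min_ix_i$, so it is geodesically convex. Each term $\log\det(Q+\epsilon_\mu I_D)=\sum_i\log(e^{x_i}+\epsilon_\mu)$ of \eqref{eq:Psi} is convex. For the other terms, put $w=Q^{1/2}(Q+\epsilon_\mu I_D)^{-1}\eta_\mu$. Differentiating twice along \eqref{eq:geodesic} gives
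\[
\frac{d^2}{dt^2}\Big|_{t=0}\eta_\mu^\top(Q_t+\epsilon_\mu I_D)^{-1}\eta_\mu
=(Hw)^\top(Q-\epsilon_\mu I_D)(Q+\epsilon_\mu I_D)^{-1}Hw .
\]
This is nonnegative when $Q\ge\epsilon I_D$. The first assertion now follows from Propositions \ref{prop:finite} and \ref{prop:limit}.

The function $\Psi$ is bounded below and $u$ tends to $+\infty$ at infinity, so $\CU$ attains its minimum. This settles case (i), in which the convex set is the whole cone.

In case (ii) it suffices to show that every critical point $Q$ satisfies $Q\ge\epsilon I_D$. Let $e^{x_D}$ be the smallest eigenvalue of $Q$. Vary $x_D$, keeping the eigenvectors and the other eigenvalues fixed. The quadratic terms of $\Psi$ are nonincreasing, and each logarithmic term has derivative at most $1$. Hence $\partial_Du_\infty(x)\ge-r/2$. On the other hand, the partial derivatives of $v_a$ sum to zero, so $\partial_Dv_a(x)\le0$ by \eqref{eq:order}. By \eqref{eq:uinfty},
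\[
-\frac r2\le\partial_Du_\infty(x)\le\frac{x_D}{2a}+\frac{D+1}4 .
\]
Thus $x_D\ge-a(r+\frac{D+1}2)\ge\log\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:evidence}]
(i) Let $p$ be the density \eqref{eq:onemore} with $Q'\sim\CQ$ and $N=r$. Then
\[
\CZ(S)=C\,(\det S)^{-r/2}\,p(S/r)
\]
for a constant $C$. If $\CQ=\CQ_L$, then $p$ is the prior density of the network with one more hidden layer, of width $r\geq D$, and Proposition \ref{prop:finite} applies. If $\CQ=\CQ_\infty$, then $p$ is the density of a weak limit of such priors, and Lemmas \ref{lem:closure} and \ref{lem:strict} apply. Since $\log\det$ is affine along geodesics, (i) follows.

(ii) Let $S_t=S^{1/2}e^{tH}S^{1/2}$, so that $\tr(Q^{-1}S_t)=\tr(e^{tH}R)$. Since $\CZ$ is a Laplace transform which converges on an open set, we may differentiate under the integral. By (i),
\[
0\ge\frac{d^2}{dt^2}\Big|_{t=0}\log\CZ(S_t)=\frac14\Var\big(\tr(HR)\,\big|\,\bY\big)-\frac12\E\big[\tr(H^2R)\,\big|\,\bY\big].
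\]

(iii) In the chosen basis, the posterior is invariant under conjugation by diagonal sign matrices. So its unique mode and the matrix $\E[Q^{-1}|\bY]$ are both diagonal.

For the mode, with $q_i=e^{x_i}$, the critical point equations read $\sigma_i/q_i=r+2\partial_iu(x)$. By \eqref{eq:order}, $q_i\ge q_j$ implies $\sigma_i/\sigma_j\ge q_i/q_j$. In particular $q_j>q_i$ would force $\sigma_j>\sigma_i$, and the claim follows.

For $\hat Q=\E[Q^{-1}|\bY]^{-1}$, consider the symmetric function $F(\sigma)=\log\CZ(\diag\sigma)$, which satisfies $\partial_iF=-1/(2q_i)$. Let $\sigma_i\ge\sigma_j$. As the logarithm of a Laplace transform, $F$ is convex in $\sigma$, so \eqref{eq:order} gives $q_i\ge q_j$. By (i), $-F$ is convex in $\log\sigma$, so \eqref{eq:order} gives $\sigma_i/q_i\ge\sigma_j/q_j$.
\end{proof}

\appendix

\section{Invariant functions and laws on the positive definite cone}\label{app:facts}

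We collect the classical facts used above.

\begin{enumerate}[label={(P\arabic*)}]
\item\label{P:convex} {\it Convexity.} The log-eigenvalues $z$ of the geodesic midpoint of two matrices with log-eigenvalues $x$ and $y$ satisfy $z\prec(x^\downarrow+y^\downarrow)/2$. Consequently, a continuous invariant function is geodesically convex if and only if it is convex in $x$. See \cite{Bhatia,SraHosseini}.

\item\label{P:radial} {\it Polar coordinates.} If $Q$ has an invariant density $p$, then its log-eigenvalues, in uniformly random order, have density $C_np(x)J(x)$ on $\RE^n$. On smooth invariant functions,
\[
\Delta=\sum_i\partial_i^2+\mathcal B,\qquad\mathcal B=\sum_{i<j}c(x_i-x_j)(\partial_i-\partial_j).
\]
See \cite{Helgason}.

\item\label{P:pivots} {\it Pivots.} An invariant probability law is determined by the joint law of its pivots. Indeed, the latter determines the spherical transform, which is injective on finite invariant measures \cite{Gangolli,Helgason}. If $Q'$ and $Q''$ are independent and invariant, then $Q'\circ Q''$ has the law of $Q'^{1/2}Q''Q'^{1/2}$ and is therefore invariant. Its pivots are $d_k(Q')d_k(Q'')$.

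\item\label{P:heat} {\it Brownian motion.} One has $\Delta\pi_s=\sum_ks_k(s_k-k+\frac{n+1}2)\,\pi_s$. The variables $\log d_k(\Gamma_t)$ are independent, with laws $\mathcal N(t(\frac{n+1}2-k),2t)$. This is the expression of $\Delta$ in Iwasawa coordinates, see \cite{Helgason}.

\item\label{P:beta} {\it Matrix beta laws.} Let $N,N'\ge D$, and let $A$ be the upper left $D\times N$ block of a Haar matrix in $O(N+N')$. The law of $B=AA^\top$ is the matrix beta law with parameters $(N,N')$. Its density with respect to $\vol$ is proportional to
\[
(\det B)^{N/2}\det(I_D-B)^{(N'-D-1)/2}\,\mathbf 1_{\{B<I_D\}} .
\]
Its pivots are independent with laws $\Beta(\frac{N+1-k}2,\frac{N'}2)$. As $N'\to\infty$, $(N+N')B$ converges in law to a Wishart matrix with $N$ degrees of freedom and scale $I_D$. See \cite[Section 3.3]{Muirhead}.
\end{enumerate}

\section{A product formula}

Let $\mathcal X$ be the space of continuous symmetric functions on $\RE^n$ which vanish at infinity, with the supremum norm. We identify it with the invariant part of $C_0(\CS_n^+)$. Both $\sP_t$ and $\sG_t$ are strongly continuous contraction semigroups on $\mathcal X$.

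\begin{lemma}\label{lem:trotter}
For $f\in\mathcal X$ and $t\ge0$, $(\sG_{t/k}\Theta_{t/k})^kf\to\sP_tf$ in $\mathcal X$ as $k\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:g}, $|\theta_t(x)|\ge|x|$, so $\Theta_t$ is a contraction of $\mathcal X$. Let $f$ be smooth, symmetric and compactly supported. Then $(\partial_i-\partial_j)f$ vanishes on $\{x_i=x_j\}$, so $\mathcal Bf\in\mathcal X$. The identity
\[
\Theta_tf-f=\int_0^t\Theta_\tau\mathcal Bf\,d\tau
\]
holds on $\mathbb W$ by \eqref{eq:flow}, and everywhere by symmetry and continuity. Such functions $f$ are dense in $\mathcal X$, so $\Theta_t$ is strongly continuous. The identity then gives $(\Theta_tf-f)/t\to\mathcal Bf$ as $t\downarrow0$. By \ref{P:radial},
\[
t^{-1}(\sG_t\Theta_tf-f)\to\Delta f\quad\text{in }\mathcal X
\]
for every $f$ in the space $\mathcal D$ of invariant functions in $C_c^\infty(\CS_n^+)$. Chernoff's product formula \cite[Chapter 1, Section 6]{EK} gives the lemma, provided that $\mathcal D$ is a core for the generator of $\sP_t$, that is, provided that $(1-\Delta)\mathcal D$ is dense in $\mathcal X$.

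By averaging over $O(n)$, it is enough to show that $(1-\Delta)C_c^\infty(\CS_n^+)$ is dense in $C_0(\CS_n^+)$. By elliptic regularity, a finite signed measure which annihilates this space has a smooth integrable density $\psi$ with $\Delta\psi=\psi$. Kato's inequality gives $\Delta|\psi|\ge|\psi|$ in the sense of distributions. The function $\varrho(Q)=\log\tr(Q+Q^{-1})$ is proper, and by \eqref{eq:geodesic} it has bounded gradient and Hessian. Choose $\chi\in C_c^\infty(\RE)$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_j=\chi(\varrho/j)$. Then $\chi_j\to1$ pointwise and $\|\Delta\chi_j\|_\infty\to0$. Hence
\[
\int|\psi|\chi_j\,d\vol\le\int|\psi|\,\Delta\chi_j\,d\vol\to0,
\]
and $\psi=0$.
\end{proof}

\end{document}
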